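# Rapid Influence Maximization Beyond Trees: Integrality Gaps for the Positive Influence Dominating Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive influence dominating set (PIDS) problem asks for a minimum weight set of nodes that contains at least $g_i$ neighbors of each node $i$ outside it. Raghavan and Zhang (2022) proved that a certain linear program (LP) for this problem is exact on trees. We bound the integrality gap of the same LP on all graphs, for arbitrary thresholds and nonnegative weights. On $d$-degenerate graphs the gap is at most $d$, and the case $d=1$ is the theorem for trees. On graphs of arboricity at most $k$, where $k\ge3$, the gap is at most $k$. Both bounds are best possible. On graphs of fractional arboricity $1+\varepsilon$ the gap is at most $1+16\varepsilon$, and the linear dependence on $\varepsilon$ is necessary. For arboricity two, we show only that the worst gap lies between two and three.

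**Summary of Contribution.** Formulations for influence maximization are often designed on trees and then used on sparse networks with many cycles. This paper gives worst-case guarantees for that practice in the PIDS problem. They do not depend on the thresholds, the maximum degree, or the size of the network, and each comes with a deterministic polynomial time rounding algorithm.

**Keywords:** influence maximization • vector domination • integrality gap • degeneracy • arboricity

## 1. Introduction

A campaign that must reach a whole social network in one step has to recruit each person directly or recruit enough of that person's contacts. The PIDS problem, also called weighted vector domination or $f$-domination, models the cheapest way to do so. We are given a simple graph $G=(V,E)$, weights $b_i\ge0$, and integer thresholds $0\le g_i\le \deg(i)$. A set $T\subseteq V$ is a *PIDS* if each node $i\notin T$ has at least $g_i$ neighbors in $T$. The objective is to minimize $\sum_{i\in T}b_i$.

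Raghavan and Zhang (2022, Theorems 2 and 4) gave a compact LP for this problem and showed that its projection, called LP4, is the PIDS polytope when $G$ is a tree. Their experiments show that the formulation is also effective on large sparse networks. Their theorems, however, do not bound the distance between the LP value and the optimum once $G$ has a cycle. We provide such bounds.

We use the following measures of sparsity. A graph is *$d$-degenerate* if its nodes can be ordered so that each has at most $d$ earlier neighbors. Its *arboricity* $\alpha$ is the least number of forests that cover its edges. Its *fractional arboricity* is
$$\alpha^*=\max_{W\subseteq V,\ |W|\ge2}\frac{|E(G[W])|}{|W|-1},$$
and $\alpha=\lceil\alpha^*\rceil$ (Nash-Williams 1964). Its *girth* $\gamma$ is the length of a shortest cycle.

### 1.1. Related Literature

A complete description of the polytope on trees was also given by Dell'Amico and Neto (2019). When all thresholds are one, we have the dominating set problem. Its polytope is known for cycles (Bouchakour et al. 2008), and Baïou and Barahona (2014) gave an extended formulation for cacti.

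The closest earlier bounds on sparse graphs also concern unit thresholds. For unit weights, the LP rounding of Bansal and Umboh (2017) has ratio $2\alpha+1$, as observed by Dvořák (2019). For general weights, Sun (2021) obtained $\alpha+1$ by a primal-dual method, which is the best published ratio in terms of arboricity that we know. Dory et al. (2022) obtained $\alpha+O(\log\alpha)$ in a distributed model. Amiri et al. (2026) gave a constant-round distributed algorithm within $3+4/(\gamma-2)$ of the LP value on unweighted planar graphs.

For general thresholds, Cicalese et al. (2013) gave a ratio logarithmic in the maximum degree. Ebenlendr et al. (2009) proved a gap logarithmic in the degree bound for an LP for bounded degree deletion, a special case of the PIDS problem. We know of no earlier bound for general thresholds that depends only on degeneracy or arboricity.

Several of our tools are standard. The inequalities of LP4 are of the knapsack-cover type (Carr et al. 2000), and we use their familiar property that they remain available after variables are fixed to one. Section 3 uses a Gale–Ryser type flow argument and the wrap-around rule of McNaughton (1959). Section 4 removes long paths of degree-two nodes, as is common for graphs of large girth (Galluccio et al. 2001). Section 5 uses randomized rounding with alterations (Srinivasan 2001).

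### 1.2. Our Contributions and Organization

Section 2 recalls the formulation. Section 3 proves the bound $d$ for $d$-degenerate graphs. It contains the theorem for trees, with a proof that needs no dynamic program, and it gives the bound two for series-parallel graphs. Section 4 treats graphs close to forests. Section 5 proves the bound $k$ for arboricity $k\ge3$, and hence three for planar graphs. Section 6 gives lower bounds, and Section 7 concludes. Two analytic lemmas are proved in the e-companion. Table 1 compares the results.

**Table 1.** Guarantees for Arbitrary Nonnegative Weights

| Source | Thresholds | Graphs | Factor |
|---|---|---|---|
| Dell'Amico and Neto (2019); Raghavan and Zhang (2022) | Arbitrary | Trees | $1$ |
| Sun (2021) | All one | Arboricity $k$ | $k+1$ |
| Theorem 1 | Arbitrary | $d$-degenerate, $d\ge1$ | $d$ (tight) |
| Theorem 2 | Arbitrary | $\alpha^*\le1+1/(3\ell-1)$, $\ell\ge2$ | $1+2/(\ell-1)$ |
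| Theorem 3 | Arbitrary | Arboricity $k\ge3$ | $k$ (tight) |

## 2. The Formulation and Its Integrality Gap

Let $n(i)$ be the set of neighbors of $i$. We write $x(S)=\sum_{j\in S}x_j$ and $a^+=\max\{a,0\}$. Let $\mathcal P$ be the convex hull of the incidence vectors of all PIDSs. The feasible region $\mathcal Q$ of LP4 consists of the vectors $x\in[0,1]^V$ with
$$x(n(i)\setminus U)\ \ge\ (g_i-|U|)(1-x_i)\qquad\forall i\in V,\ U\subseteq n(i).\tag{1}$$
These are Constraints (23) and (24) of Raghavan and Zhang (2022), together with trivial inequalities for $|U|\ge g_i$. Taking the strongest $U$ gives the equivalent form
$$\sum_{j\in n(i)}\min\{x_j,1-x_i\}\ \ge\ g_i(1-x_i)\qquad\forall i\in V.\tag{2}$$
Thus $\mathcal P\subseteq\mathcal Q$, and we can optimize over $\mathcal Q$ in polynomial time.

The *integrality gap* $\rho(G,g)$ is the least $\rho\ge1$ such that $\min_{\mathcal P}b^Tx\le\rho\min_{\mathcal Q}b^Tx$ for all $b\ge0$. A bound on the gap is also a statement about the polytope.

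**Proposition 1.** *If $\rho(G,g)\le\rho$ and $x\in\mathcal Q$, then $(\min\{1,\rho x_i\})_{i\in V}\in\mathcal P$. In particular, $\rho(G,g)=1$ implies $\mathcal P=\mathcal Q$.*

**Proof.** Every valid inequality $b^Tu\ge\beta$ for $\mathcal P+\mathbb R_+^V$ has $b\ge0$, so $\rho x$ satisfies it. Hence $u\le\rho x$ for some $u\in\mathcal P$. Supersets of a PIDS are PIDSs, so $\mathcal P$ contains every vector between $u$ and $\mathbf 1$. □

## 3. Strength of the Formulation on Degenerate Graphs

Our first theorem allows edges outside a degenerate subgraph, at a price paid only by their ends.

**Theorem 1.** *Let $d\ge1$ be an integer, let $H$ be a $d$-degenerate spanning subgraph of $G$, and let $x\in\mathcal Q$. There is a random PIDS $T$ with*
$$\Pr[i\in T]\le\big(d+\deg(i)-\deg_H(i)\big)x_i\qquad\forall i\in V.\tag{3}$$
*In particular, if $G$ is $d$-degenerate, then $\rho(G,g)\le d$ for every $g$.*

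We work in the sample space $\Omega=[0,1)$. An *event* is a finite union of intervals $[a,a')$, and $\lambda$ denotes length. Each node will receive an event on which it is selected. The next lemma shows how a node can complete its threshold after its own event and those of at most $d$ neighbors have been fixed.

**Lemma 1.** *Let $x\in\mathcal Q$, $i\in V$, and $P\subseteq n(i)$ with $|P|\le d$. Put $C=n(i)\setminus P$. Suppose that events $A_i$ and $A_j$, $j\in P$, satisfy*
$$\lambda(A_i)\ge x_i,\qquad \lambda(A_i\cup A_j)\ge\min\{1,\,x_i+dx_j\}\quad\forall j\in P.\tag{4}$$
*Then there are events $R_{ic}\subseteq\Omega\setminus A_i$ with $\lambda(R_{ic})\le x_c$, for $c\in C$, such that every $\omega\notin A_i$ lies in at least $g_i$ of the events $A_j$ ($j\in P$) and $R_{ic}$ ($c\in C$).*

**Proof.** For $\omega\notin A_i$, let $r(\omega)=(g_i-|\{j\in P:\omega\in A_j\}|)^+$. For $r\ge1$, let $\Omega_r=\{\omega\notin A_i:r(\omega)=r\}$. Form a network with the following arcs:

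- from the source to each $r$, with capacity $r\lambda(\Omega_r)$;
- from each $r$ to each $c\in C$, with capacity $\lambda(\Omega_r)$;
- from each $c\in C$ to the sink, with capacity $x_c$.

The cheapest cut whose source side meets $C$ in $S$ has capacity $x(S)+\sum_r\min\{r,|C\setminus S|\}\lambda(\Omega_r)$. Thus some flow saturates all source arcs, provided that
$$\int_{\Omega\setminus A_i}\big(r(\omega)-|C\setminus S|\big)^+d\omega\le x(S)\qquad\forall S\subseteq C.\tag{5}$$

To prove (5), let $P_0=\{j\in P:x_i+dx_j\ge1\}$ and $P_1=P\setminus P_0$. By (4), $A_j\supseteq\Omega\setminus A_i$ for $j\in P_0$. Put $U=(C\setminus S)\cup P_0$ and $h=g_i-|U|$. The integrand equals $(h-|\{j\in P_1:\omega\in A_j\}|)^+$, so we may assume $h\ge1$.

If $P_1=\emptyset$, the integral is at most $h(1-x_i)$. Otherwise, choose $j\in P_1$ with $x_j$ largest. The integrand is at most $h-1$ on $A_j$ and at most $h$ elsewhere. By (4), the integral is at most
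$$(h-1)(1-x_i)+(1-x_i-dx_j)\le h(1-x_i)-x(P_1).$$
In both cases, Inequality (1) for $U$ bounds the result by $x(S)$. This proves (5).

Let $f_{rc}$ be a saturating flow. View each nonempty $\Omega_r$ as a circle, and lay arcs of lengths $f_{rc}$, $c\in C$, end to end around it. No arc overlaps itself, because $f_{rc}\le\lambda(\Omega_r)$. Their total length is $r\lambda(\Omega_r)$, so every point lies in exactly $r$ arcs. Let $R_{ic}$ be the union over $r$ of the arcs of $c$. □

**Proof of Theorem 1.** Order the nodes so that the set $P(i)$ of earlier $H$-neighbors of each node $i$ has at most $d$ members. In this order, we construct an event $A_i$ of length exactly $\min\{1,dx_i\}$ and events $R_{ic}$ for $c\in n(i)\setminus P(i)$.

Consider node $i$. For each $j\in P(i)$, the event $R_{ji}\subseteq\Omega\setminus A_j$ has already been defined and has length at most $x_i$. Choose an event $R'_{ji}$ with
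$$R_{ji}\subseteq R'_{ji}\subseteq\Omega\setminus A_j,\qquad\lambda(R'_{ji})=\min\{x_i,1-\lambda(A_j)\}.$$
The union of these events has length at most $\min\{1,dx_i\}$. Enlarge it to an event $A_i$ of exactly that length. For $j\in P(i)$,
$$\lambda(A_i\cup A_j)\ge\lambda(A_j)+\lambda(R'_{ji})=\min\{1,x_i+dx_j\}.$$
Thus (4) holds, and Lemma 1 supplies the events $R_{ic}$.

After all nodes are processed, let $B_i$ be the union of $A_i$ and the events $R_{ji}$ with $\{i,j\}\in E\setminus E(H)$. Every event $R_{ic}$ is contained in $B_c$. Indeed, either $\{i,c\}\notin E(H)$, or $i\in P(c)$ and $R_{ic}\subseteq A_c$. By Lemma 1, $T(\omega)=\{i:\omega\in B_i\}$ is therefore a PIDS for every $\omega$. A uniformly random $\omega$ gives (3). Taking $H=G$ and computing the expected weight gives the last assertion. □

For rational $x$, the construction takes polynomial time. Each enlargement and each arc needs at most one new interval endpoint. By flow integrality, all endpoints can be taken to be multiples of $1/N$, where $N$ is a common denominator of $x$. We can therefore list all sets $T(\omega)$ and return the cheapest.

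## 4. Strength of the Formulation on Graphs Close to Forests

We next apply Theorem 1 to a random spanning forest.

**Theorem 2.** *Let $\ell\ge2$ be an integer. If $\alpha^*\le1+1/(3\ell-1)$, then $\rho(G,g)\le1+2/(\ell-1)$ for every $g$. This applies to all planar graphs of girth at least $6\ell$.*

**Proof.** By (3) with $d=1$, it suffices to find a random spanning forest $F$ with $\mathbb E[\deg(i)-\deg_F(i)]\le2/(\ell-1)$ for all $i$. We use induction on $|V|$, noting that subgraphs inherit the density bound. If a node has degree at most one, delete it, apply induction, and put its edge, if any, into $F$.

Otherwise, we claim that $G$ has a path of $\ell$ nodes, all of degree two. The density bound forces every cycle to have at least $3\ell$ nodes, so the claim holds if some component is a cycle. If no component is a cycle, suppress all nodes of degree two. This leaves a multigraph with $n_0$ nodes and $m_0\ge3n_0/2$ edges. If the claim fails, then $|V|\le n_0+(\ell-1)m_0\le(3\ell-1)m_0/3$. Hence
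$$|E|-|V|=m_0-n_0\ge m_0/3\ge|V|/(3\ell-1),$$
which contradicts the density bound.

The path is induced, because the girth is at least $3\ell$. Delete its nodes and apply induction. Then add all $\ell+1$ edges incident to the path, except for one chosen uniformly among its $\ell-1$ internal edges. This attaches two pendant paths, so the result is a forest. Nodes off the path lose no further edges, and each node on it loses at most $2/(\ell-1)$ edges in expectation.

Finally, Euler's formula gives $\alpha^*\le6\ell/(6\ell-2)=1+1/(3\ell-1)$ for planar graphs of girth at least $6\ell$. □

A deterministic algorithm takes $H$ to be a maximum spanning forest for the edge weights $b_ix_i+b_jx_j$. This choice minimizes, over all forests, the cost bound given by (3).

## 5. Strength of the Formulation on Graphs of Bounded Arboricity

A graph of arboricity $k$ can have degeneracy $2k-1$, so Theorem 1 alone does not give the factor $k$. Such a graph does have an orientation with outdegrees at most $k$, obtained by rooting its forests.

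**Theorem 3.** *Let $k\ge3$ be an integer. If $G$ has an orientation with all outdegrees at most $k$, then $\rho(G,g)\le k$ for every $g$.*

We will select nodes independently and then repair the unmet thresholds. A node of LP value $u$ is left unselected with probability
$$\psi(u)=\frac{1-ku}{1-u}\quad(0\le u\le1/k),\qquad\psi(u)=0\quad(u>1/k).$$
This function is chosen so that
$$1-\psi(u)+u\psi(u)\le ku,\quad\text{with equality for }u\le1/k.\tag{6}$$
Thus $u\psi(u)$ is the part of the budget $ku$ that remains for repairs. We write $\psi_j=\psi(x_j)$ and define
$$\eta(s)=\begin{cases}0,&0<s\le1/k,\\ 2(ks-1),&1/k\le s\le2/(k+1),\\ (k-1)s,&s\ge2/(k+1).\end{cases}$$

Two lemmas precede the proof. The first compares the probability of selecting nothing with the remaining budget.

**Lemma 2.** *Let $k\ge3$. Let $P$ and $J$ be disjoint finite sets with $|P|\le k$ and $0\le x_j<1/k$ for all $j\in P\cup J$. Put $p=x(P)$ and $s=x(J)$, and assume $s>0$. Then*
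$$\prod_{j\in P\cup J}\psi_j\le\left(\frac{k(1-p)}{k-p}\right)^k\frac{e^{-\eta(s)}}{s}\sum_{j\in J}x_j\psi_j.$$

**Proof.** See Section EC.1.1. □

The second bounds the expected shortfall at a node, with a constant that does not depend on its threshold. It uses no budget from the nodes in $P$.

**Lemma 3.** *Let $k\ge3$ and $h\ge1$ be integers, and let $P$ and $S$ be disjoint finite sets with $|P|\le k$. Suppose that $y$ and all $x_j$, $j\in P\cup S$, lie in $[0,1/k)$ and that $x(P\cup S)\ge h(1-y)$. Let $X$ be the sum of independent Bernoulli variables $X_j$ with means $1-\psi_j$, $j\in P\cup S$. Then*
$$(k+1)\,\psi(y)\,\mathbb E(h-X)^+\le y\psi(y)+\sum_{j\in S}x_j\psi_j.$$

**Proof.** See Section EC.1.2. □

**Proof of Theorem 3.** Fix $x\in\mathcal Q$ and $b\ge0$. Let $P(i)$ be the set of out-neighbors of $i$, and let $C(i)=n(i)\setminus P(i)$. Then $|P(i)|\le k$, and each node belongs to at most $k$ sets $C(i)$.

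Select each node $j$ independently with probability $1-\psi_j$, and let $X_j$ be its indicator. Put $\delta_i=(g_i-X(n(i)))^+$. For each unselected $i$ with $\delta_i>0$, make the cheaper of two repairs: add $i$, or add the $\delta_i$ cheapest unselected nodes of $C(i)$, if there are that many. All repairs are computed from the initial selection. The resulting set is a PIDS.

For $t\ge0$, let $S_i(t)=\{c\in C(i):b_c>t\}$ and
$$\begin{aligned}D_i(t)&=\big(\delta_i-|\{c\in C(i):X_c=0,\ b_c\le t\}|\big)^+\\&=\big(g_i-|C(i)\setminus S_i(t)|-X(P(i)\cup S_i(t))\big)^+.\end{aligned}$$
The repair for $i$ costs at most
$$Z_i=(1-X_i)\int_0^{b_i}D_i(t)\,dt.$$
Indeed, if $D_i(t)\ge1$ for all $t<b_i$, the integral is at least $b_i$. Otherwise, the second repair is available and $D_i$ vanishes from some $t<b_i$ onward. Since $D_i(t)$ counts the nodes of that repair with weight above $t$, the integral equals its cost.

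We claim that
$$(k+1)\,\psi_i\,\mathbb E D_i(t)\le x_i\psi_i+\sum_{c\in S_i(t)}x_c\psi_c.\tag{7}$$
This is trivial if $x_i\ge1/k$. Otherwise, let $U$ consist of $C(i)\setminus S_i(t)$ and all neighbors $j$ with $x_j\ge1/k$. The latter are always selected, so $D_i(t)=(h-X(n(i)\setminus U))^+$, where $h=g_i-|U|$. If $h\le0$, there is nothing to prove. If $h\ge1$, Inequality (1) lets us apply Lemma 3 with $y=x_i$, $P=P(i)\setminus U$, and $S=S_i(t)\setminus U$. This proves (7).

The variable $X_i$ is independent of $D_i(t)$. Integrating (7) gives
$$\mathbb EZ_i\le\frac1{k+1}\sum_{j\in C(i)\cup\{i\}}b_jx_j\psi_j.$$
Each node occurs in at most $k+1$ of these sums. By (6), the expected total cost is at most
$$\mathbb E\Big[\sum_jb_jX_j+\sum_iZ_i\Big]\le\sum_jb_j(1-\psi_j+x_j\psi_j)\le k\,b^Tx.\qquad\square$$

Each $Z_i$ is a sum over at most $\deg(i)+1$ intervals of $t$, and the distribution of a sum of independent indicators can be computed by convolution. The method of conditional expectations therefore makes the algorithm deterministic and polynomial.

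Together, the three theorems give one bound for all graphs that is exact on forests.

**Corollary 1.** *If $G$ has at least one edge, then $\rho(G,g)\le1+16(\alpha^*-1)$ for every $g$.*

**Proof.** Put $\varepsilon=\alpha^*-1$. If $\varepsilon=0$, then $G$ is a forest and Theorem 1 applies. If $\varepsilon\ge1/8$, Theorem 3 gives $\rho(G,g)\le\max\{3,\lceil\alpha^*\rceil\}\le1+16\varepsilon$. Otherwise, apply Theorem 2 with $\ell=\lfloor(1+1/\varepsilon)/3\rfloor$, for which $2/(\ell-1)\le6\varepsilon/(1-5\varepsilon)\le16\varepsilon$. □

## 6. Tightness of the Bounds

The first construction is essentially the reduction from hypergraph vertex cover used by Bansal and Umboh (2017).

**Proposition 2.** *Let $k\ge1$ be an integer. The supremum of $\rho(G,g)$ over $k$-degenerate graphs is $k$. If $k\ne2$, the supremum over graphs of arboricity at most $k$ is also $k$. For $k\ge2$ and $\varepsilon>0$, approximation within $k-\varepsilon$ on either class is NP-hard under the Unique Games Conjecture.*

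**Proof.** Theorems 1 and 3 give the upper bounds. Given a $k$-uniform hypergraph with weighted points, take its incidence graph and add a hub of weight zero adjacent to all points. Give each hyperedge node the total weight of its points, and set all thresholds to one. Ordering the hub first, the points next, and the hyperedges last shows that the graph is $k$-degenerate. Its arboricity is thus at most $k$.

We may always select the hub and replace a selected hyperedge node by its points. Hence the optimum is the minimum weight of a vertex cover of the hypergraph. For the complete $k$-uniform hypergraph on $n$ points of unit weight, this is $n-k+1$. The vector with value one on the hub, $1/k$ on the points, and zero elsewhere lies in $\mathcal Q$ and costs $n/k$. The ratio tends to $k$.

The last assertion follows from Khot and Regev (2008): under the conjecture, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-\varepsilon$. □

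The second construction applies to every graph with a cycle.

**Proposition 3.** *If $G$ has finite girth $\gamma$, then $\rho(G,g)\ge1+1/\gamma$ for some $g$.*

**Proof.** Let $K$ be a shortest cycle, which has no chords. Give its nodes weight one. Give all other nodes weight zero, LP value one, and any threshold.

If $\gamma$ is odd, set $g_i=\deg(i)$ and $x_i=1/2$ on $K$. Then (2) holds and $x$ costs $\gamma/2$. Every PIDS covers the edges of $K$, so it costs at least $(\gamma+1)/2$.

If $\gamma$ is even, start from the same values and take consecutive nodes $u,v,w$ of $K$. Lower their thresholds by one, and set $x_v=0$. Again (2) holds, and $x$ costs $(\gamma-1)/2$. Every PIDS covers the edges of the path $K-v$ and contains one of $u,v,w$. Replacing $v$ by $u$ gives a vertex cover of the odd cycle formed by $K-v$ and a new edge $\{u,w\}$. The cost is therefore at least $\gamma/2$. □

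Thus forests are the only graphs on which LP4 is exact for all thresholds. With Theorems 2 and 3, it follows that on every planar graph of finite girth $\gamma$, the worst gap over all thresholds is $1+\Theta(1/\gamma)$. A cycle has $\alpha^*=1+1/(\gamma-1)$, so the linear dependence in Corollary 1 is necessary.

## 7. Conclusions

The exactness of LP4 on trees is the case $d=1$ of a tight bound for $d$-degenerate graphs. The gap tends to one with the fractional arboricity, and its worst value on graphs of arboricity at most $k$ is exactly $k$ for every $k\ne2$. In these worst-case bounds, arbitrary thresholds cost nothing beyond unit thresholds.

We have not determined the worst gap for arboricity two. Our results place it between two and three, and at exactly two for the subclass of 2-degenerate graphs. We also do not know whether three is tight for planar graphs, or what the best constant in Corollary 1 is.

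# Electronic Companion

## EC.1. Technical Proofs

### EC.1.1. Proof of Lemma 2

The function $\psi(u)=k-(k-1)/(1-u)$ is concave on $[0,1/k]$. Pad $P$ to size $k$ with entries of value zero. The arithmetic-geometric mean (AM–GM) inequality and concavity give
$$\prod_{j\in P}\psi_j\le\psi(p/k)^k=\left(\frac{k(1-p)}{k-p}\right)^k.$$
Weighted AM–GM gives $\sum_Jx_j\psi_j\ge s\prod_J\psi_j^{x_j/s}$. It remains to prove
$$\sum_{j\in J}(1-x_j/s)\ln(1/\psi_j)\ge\eta(s).\tag{EC.1}$$
All terms are nonnegative, which settles the case $s\le1/k$.

Let $s>1/k$. The inequality $\ln(a/a')\ge2(a-a')/(a+a')$ for $a\ge a'>0$ shows that the $j$th term is at least
$$(k-1)x_j\,\theta(x_j),\qquad\text{where }\theta(u)=\frac{1-u/s}{1-(k+1)u/2}.$$
If $s\ge2/(k+1)$, then $\theta\ge1$ on $[0,1/k]$. Otherwise, $\theta$ is decreasing there, so $\theta\ge\theta(1/k)=2(ks-1)/((k-1)s)$. Summing over $J$ gives (EC.1) in both cases. □

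### EC.1.2. Proof of Lemma 3

Introduce a new index $0$ with $x_0=y$. We will use $x(P)<1$ and the identity $1-\psi_j=x_j(k-\psi_j)$ from (6).

**Case 1: $h=1$.** Apply Lemma 2 with $J=S\cup\{0\}$. Here $0<1-p\le s$, and $u\mapsto ku/(k-1+u)$ is increasing. It therefore suffices to prove
$$q(s)e^{-\eta(s)}\le1,\qquad\text{where }q(s)=\frac{(k+1)k^ks^{k-1}}{(k-1+s)^k}.$$
The logarithmic derivative of $q$ is $(k-1)/s-k/(k-1+s)$, which is positive on $(0,1]$.

Suppose first that $s\ge2/(k+1)$. Since $se^{-s}\le1/e$,
$$q(s)e^{-\eta(s)}\le(k+1)e^{1-k}\left(\frac{k}{k-1+s}\right)^k.$$
For $k=3$, this is at most $4e^{-2}(6/5)^3<1$. For $k\ge4$, it is at most $5e^{-3}(4/3)^4<1$, because $(k+1)e^{1-k}$ and $(k/(k-1))^k$ decrease in $k$.

Now suppose that $s\le2/(k+1)$. For $k\ge4$,
$$q(s)\le q\Big(\frac2{k+1}\Big)=\frac{(k+1)^2}{2}\Big(\frac{2k}{k^2+1}\Big)^k\le\frac{(k+1)^2}{2^{k+1}}<1.$$
For $k=3$, the function $qe^{-\eta}$ increases on $(0,1/3]$. On $(1/3,1/2)$, its logarithmic derivative is $2/s-3/(2+s)-6<0$. It is thus at most $q(1/3)=324/343<1$.

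**Case 2: $k=3$ and $h=2$.** Choose $w\in P\cup S$ with $x_w$ largest, so that $\psi_w$ is smallest. Put $W=(P\cup S)\setminus\{w\}$ and $\tau=x(W)$. Then $\tau>5/3-2y>1$. We have
$$\mathbb E(2-X)^+=2\Pr[X=0]+\Pr[X=1]=\Big(1+\psi_w+\sum_{j\in W}(1-\psi_j)\frac{\psi_w}{\psi_j}\Big)\prod_{j\in W}\psi_j.$$
The factor in parentheses is at most $1+\psi_w+\tau(3-\psi_w)\le1+3\tau$. Put $\varepsilon=\tau+y-4/3>0$. Then $\tau=2(\tau+y)-(\tau+2y)\le1+2\varepsilon$, so the factor is at most $4+6\varepsilon$.

Apply Lemma 2 to $P\setminus\{w\}$ and $J=(S\setminus\{w\})\cup\{0\}$. With $u=1-x(P\setminus\{w\})>0$, we have $s=x(J)=1/3+u+\varepsilon$. It suffices to prove
$$L:=4(4+6\varepsilon)\Big(\frac{3u}{2+u}\Big)^3\frac{e^{-\eta(s)}}{s}\le1.$$

If $s\le1/2$, then $u,\varepsilon\le1/6$, and $L\le4\cdot5\cdot(3/13)^3\cdot3<1$.

If $s\ge1/2$, then $\eta(s)=2s$. Put $z=3u/2$. AM–GM gives $2+u\ge\frac83z^{1/4}$ and $s\ge(2z+1)/3\ge z^{2/3}$. Since $(4+6\varepsilon)e^{-2\varepsilon}\le4$, we obtain
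$$L\le\tfrac{27}{4}\,z^{19/12}e^{-4z/3-2/3}.$$
The right side is largest at $z=19/16$. Hence
$$\ln L\le\ln\tfrac{27}4+\tfrac{19}{12}\ln\tfrac{19}{16}-\tfrac94<1.91+0.30-2.25<0.$$

**Case 3: $k=3$ and $h\ge3$, or $k\ge4$ and $h\ge2$.** In this case, put
$$p=x(P),\quad s=\frac{x(S)}h,\quad M=\sum_{j\in S}x_j\psi_j,\quad M_P=\sum_{j\in P}x_j\psi_j,\quad c=\frac{\mathbb EX}{h}.$$
Since $1/h+2/k\le1$, we have $s>1-y-1/h>1/k$. Also, $c\ge(k-1)(1-y)>1$. Let $\Gamma(m)=(1+m)e^{-2m}$, which decreases for $m\ge0$.

We begin with a standard Poisson comparison. If $X'$ is a sum of independent Bernoulli variables with $\mathbb EX'=hm$, then
$$\mathbb E(1-X'/h)^+\le\Gamma(m).\tag{EC.2}$$
To see this, keep each success independently with probability $2/h$, and let $X''$ count those kept. Jensen's inequality gives $\mathbb E(1-X'/h)^+\le\mathbb E(1-X''/2)^+$. A convex function $f$ satisfies $f(n)\ge f(0)+n(f(1)-f(0))$ at all integers $n\ge0$. Hence replacing a Bernoulli summand of $X''$ by an independent Poisson variable of the same mean cannot decrease the last expectation. After all replacements, the sum is Poisson with mean $2m$, and the expectation is $\Gamma(m)$.

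Next, fix $A\subseteq S$ with $|A|=h$. Let $Y=\sum_{j\in A}(1-X_j)$, let $X'=X-\sum_{j\in A}X_j$, and let $z_A=\frac1h\sum_{j\in A}\psi_j$. Since $Y\le h$,
$$(h-X)^+=(Y-X')^+\le Y(1-X'/h)^+.$$
The variables $Y$ and $X'$ are independent, so (EC.2) gives
$$\mathbb E(h-X)^+\le h\,z_A\,\Gamma(c-1+z_A).\tag{EC.3}$$

The function $z\mapsto z\Gamma(c-1+z)$ is concave on $[0,1]$. Indeed, its second derivative has the sign of $2-4(c+2z)+4z(c+z)$, a convex quadratic that is negative at both endpoints.

The numbers $x_j/s$, $j\in S$, lie in $[0,1]$ and sum to $h$. They are therefore the inclusion probabilities of a random $h$-subset $A$ of $S$. For this subset, $\bar z:=\mathbb Ez_A=M/(hs)$. Averaging (EC.3) and using concavity gives $\mathbb E(h-X)^+\le M\,\Gamma(m)/s$, where
$$m=c-1+\bar z=ks-1+(1-s)\bar z+\frac{kp-M_P}{h}.$$
It remains to prove
$$(k+1)\psi(y)\Gamma(m)\le s.\tag{EC.4}$$

If $s\ge1$, then $m\ge(k-1)s\ge k-1$. The left side of (EC.4) is then at most $k(k+1)e^{2-2k}\le12e^{-4}<1$.

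Suppose that $s<1$, and put $t=1-ky\in(0,1]$. Then (EC.4) reads
$$(k+1)\,t\,\Gamma(m)\le s(1-y).$$
From $s+p/h\ge1-y$, we get $m\ge k-2+t-M_P/h$. On $[0,1/k]$ we have $u(1-ku)\le1/(4k)$ and $1-u\ge(k-1)/k$. Therefore $M_P\le k/(4(k-1))$.

For $k\ge4$, we have $M_P/h\le1/6$ and $s(1-y)>\frac14\cdot\frac34=\frac3{16}$. Using $te^{-2t}\le1/(2e)$,
$$(k+1)t\,\Gamma(m)\le k(k+1)\,t\,e^{13/3-2k-2t}\le\tfrac12k(k+1)e^{10/3-2k}\le10e^{-14/3}<\tfrac3{16}.$$

For $k=3$, we have $h\ge3$, so $M_P/h\le1/8$ and $m\ge7/8+t$. Moreover, $s>(1+t)/3$ and $1-y=(2+t)/3$. Thus
$$\frac{4t\,\Gamma(m)}{s(1-y)}\le\frac{36\,t\,e^{-7/4-2t}}{1+t}\le18\sqrt t\,e^{-7/4-2t}\le9e^{-9/4}<1,$$
because $\sqrt t\,e^{-2t}$ is largest at $t=1/4$. This proves (EC.4) and completes the proof. □
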